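\documentclass[letter]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}{Assumption}
\newtheorem{defn}{Definition}

\begin{document}
\title{Learning Equilibria in Large Coordination Games With and Without Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a coordination game with a concave potential, a regularizer makes minorization-maximization (MM) learning converge geometrically, but only to an $\epsilon$-equilibrium. This paper asks what the regularizer gains when the regularized and unregularized schemes are held to the same accuracy. The answer is governed by the number $N$ of agents. Without a regularizer, MM and gradient play spend $O(N^{1/3}/\epsilon)$ rounds outside the set of $\epsilon$-equilibria, and in some smooth games they need this many rounds to enter it. A regularizer whose weight decays as $1/k$ does no better. A constant weight reduces the count to $O(\log N/\epsilon)$, which is optimal among all schedules of weights. With momentum it becomes $O(\log N/\sqrt\epsilon)$. For $\epsilon\gtrsim N^{-1/2}$, this is optimal among all randomized schemes built from gradient evaluations and proximal steps.
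\end{abstract}

\section{Introduction}
Many multi agent systems reward each participant partly for the performance of the group, and partly for an outcome that concerns the participant alone. Households that share a consumption target and vehicles that share a charging network~\cite{ma} are examples. Such systems are often large. A learning rule is of use in them only if the number of rounds it needs grows slowly with the population.

Krishnan, Le Cadre and Bu\v si\'c~\cite{source} model these interactions as coordination games in which individual outcomes are valued according to prospect theory~\cite{kt}. They add a strongly concave regularizer, with weight $\lambda$, to the collective utility, and learn an equilibrium by iterative minorization-maximization (IMM). For $\lambda>0$ the iterates converge geometrically to an approximate equilibrium of the original game. For $\lambda=0$ the error after $k$ rounds is $O(1/k)$. They conclude that the regularizer buys speed at the cost of accuracy.

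This raises the following question. \emph{If both schemes must deliver an $\epsilon$-equilibrium of the original game, is the regularized one faster, and by how much?} The estimates of~\cite{source} do not separate the two. The squared distance to equilibrium can be of order $N$. The unregularized estimate then gives $N/\epsilon$ rounds. The regularized estimate requires $\lambda$ of order $\epsilon/N$, and gives the same count up to a logarithm. Experience from convex optimization also suggests that there is no gain, since regularization does not improve the worst case order of convergence of function values.

We show that for equilibria there is a large gain, and determine its order. An approximate equilibrium must satisfy every agent separately. During unregularized learning, the slow drift of a large crowd can keep a few agents chasing a moving target. Concavity limits the number of times the target can turn, and the limit is of order $N^{1/3}$. A regularizer stops the drift within a number of rounds proportional to $\log N$, at a cost to each agent that does not depend on $N$. The logarithm cannot be removed.

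\section{Literature Review}
The games of~\cite{source} are weighted potential games~\cite{ms}, and IMM is the proximal point method~\cite{rock} applied to the potential. A sequel~\cite{sequel} treats non concave potentials with a partly linearized minorizer, and obtains a linear rate under a Polyak--\L ojasiewicz inequality. We assume concavity and no growth condition.

The best bounds we know for the unregularized dynamics pass through the Euclidean norm of a supergradient. If $R$ is the initial distance to a maximizer, this norm is $O(R/k)$ for the proximal point and proximal gradient methods, and the order is exact~\cite{guler,thg,tv}. With $R$ of order $\sqrt N$, this gives $O(\sqrt N/\epsilon)$ rounds. Last iterate bounds in monotone games also pass through a Euclidean residual~\cite{gpd,cz}. The optimal rate in~\cite{cz} uses a pull towards the initial point with weight of order $1/k$, an idea due to Halpern~\cite{halpern}.

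Regularizing in order to make gradients small is a technique of Nesterov~\cite{nes12}. In the Euclidean norm it loses a logarithmic factor. The methods of~\cite{kf,lpr}, run after a phase of accelerated steps, remove this factor without a regularizer. In our setting they give $O(N^{1/4}/\sqrt\epsilon)$ rounds. Small gradients in the maximum norm are studied in~\cite{dg21}, with smoothness and distance measured in the $\ell_1$ norm, in which our strategy set has diameter of order $N$. The dependence on the number of players has also been studied for finite and Markov potential games. There, bounds of order $\sqrt N$ are known with~\cite{ccc} and without~\cite{abh} an entropic perturbation of the game. Those potentials are not concave, so the results are not comparable with ours.

Our lower bound for general schemes uses a known method of hiding a chain of variables~\cite{nes04}, with random directions and a flat region in each link~\cite{nem,ws,cdhs,dg20}. Proximal queries are handled in this way in~\cite{ws}. What is new is the chain itself. Its links are groups of agents of decreasing size, each of which tries to overshoot the previous one. That descent paths of convex functions can turn many times is also known, see~\cite{bp}. We need a sharp count of the turns in terms of $N$.

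\subsection{Contributions}
Let $\kappa$ be the inverse accuracy $1/\epsilon$, in the units fixed in \eqref{eq:kappa}. The lower bounds hold when $N$ and $\kappa$ exceed absolute constants. No attempt is made to optimize constants.
\begin{enumerate}
\item We prove a cube root law for unregularized learning. In every game, smooth or not, at most $21\kappa N^{1/3}$ rounds of IMM fail to produce an $\epsilon$-equilibrium (Theorem~\ref{thm:upper}). In some smooth games, the first $\Omega(\kappa N^{1/3})$ rounds all fail (Theorem~\ref{thm:lower}). The same holds for gradient play in smooth games. The lower bound persists under weights $\lambda_k\propto1/k$.
\item We show that the last failure can be as late as round $\Theta(\kappa\sqrt N)$ (Proposition~\ref{prop:last}). Hence the cube root law cannot be derived from a last iterate rate.
\item We show that the best schedule of weights needs $\Theta(\kappa\log N)$ rounds, and that for $\kappa\le\sqrt N$ the best coordinator needs $\Theta(\sqrt\kappa\log N)$ rounds. The upper bounds (Theorem~\ref{thm:reg}) are short applications of standard methods. The contribution lies in the lower bounds (Theorems~\ref{thm:schedule} and~\ref{thm:all}). The second of these allows randomization, parallel queries, prices, arbitrary concave regularizers and Bregman minorizers.
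\end{enumerate}

\subsection{Structure of the paper}
Section~\ref{sec:model} describes the game and Section~\ref{sec:dyn} the learning dynamics. Sections~\ref{sec:unreg} and~\ref{sec:reg} treat learning without and with a regularizer. Section~\ref{sec:limits} proves that the regularized rates are optimal, and Section~\ref{sec:concl} concludes.

\section{Game Model}\label{sec:model}
We use the model of~\cite{source}. Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\X_i$. At the joint strategy $\x=(x_i,\x_{-i})\in\X\triangleq\prod_j\X_j$, it receives
\begin{align}
J_i(\x)\triangleq a_i\J(\x)+G_i(x_i),\qquad 0<a_N\le\dots\le a_1.
\end{align}
Here $\J$ is the collective utility, and $G_i$ is the prospect theoretic value of the agent's random reward. Only the following properties are used.

\begin{asu}
Each $\X_i$ is a compact interval of length at most $2D$. The functions $\J$ and $G_1,\dots,G_N$ are continuous and concave.
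\end{asu}

The game has the weighted potential $\Phi\triangleq\J+\sum_iG_i/a_i$. Given an initial point $\x(0)\in\X$, the regularized potential is
\begin{align}
\Phi^\lambda\triangleq\Phi+\lambda H,\qquad H(\x)\triangleq-\|\x-\x(0)\|^2,\qquad\lambda\ge0 .
\end{align}
Accuracy is always measured in the unregularized game.

\begin{defn}
The gain of agent $i$ at $\x$ is $g_i(\x)\triangleq\max_{y\in\X_i}J_i(y,\x_{-i})-J_i(\x)$. The agent is \emph{dissatisfied} if $g_i(\x)>\epsilon$. The point $\x$ is an $\epsilon$-equilibrium if no agent is dissatisfied.
\end{defn}

\subsection{Notation and symbols}
The Euclidean norm is $\|\cdot\|$, the projection onto $\X$ is $\Pi$, and $t_+=\max(t,0)$. For $F$ concave on $\X$, the set $\partial F(\x)$ consists of the supergradients relative to $\X$. These are the vectors $\w$ with $F(\uv)\le F(\x)+\langle\w,\uv-\x\rangle$ for all $\uv\in\X$. We call $F$ strongly concave with modulus $\rho$ if $F+\frac\rho2\|\cdot\|^2$ is concave.

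\section{Learning Dynamics for Nash Equilibria}\label{sec:dyn}
We treat several MM schemes~\cite{hl} together. Fix $\beta>0$.

\begin{asu}
We have $\Phi=S+P$ on $\X$, where $S$ is concave on $\R^N$ with a $2\beta$-Lipschitz gradient, and $P$ is continuous and concave on $\X$.
\end{asu}

\begin{defn}
For $\y\in\R^N$, let $\M_\lambda(\y)$ be the maximizer over $\x\in\X$ of
\begin{align}
\phi(\x|\y)\triangleq S(\y)+\langle\nabla S(\y),\x-\y\rangle+P(\x)+\lambda H(\x)-\beta\|\x-\y\|^2 .
\end{align}
MM learning with weights $(\lambda_k,k\ge1)$ is the sequence $\x(k)=\M_{\lambda_k}(\x(k-1))$.
\end{defn}

The properties of $S$ give
\begin{align}\label{eq:sandwich}
\Phi^\lambda(\x)-\beta\|\x-\y\|^2\le\phi(\x|\y)\le\Phi^\lambda(\x).
\end{align}
The choice $S=0$ is available in every game, and gives the IMM scheme of~\cite{source}. The choice $S=\J$ makes the minorizer separable, so that each agent can compute its own update. The choice $S=\Phi$ gives projected gradient ascent/play (GA). The parameter $\beta$ controls how hard a single round is, since for $S=0$ and $\beta\to0$ one round maximizes $\Phi^\lambda$. We therefore compare schemes at equal $\beta$, and state the bounds in terms of
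\begin{align}\label{eq:kappa}
\kappa\triangleq\frac{2\beta a_1D^2}{\epsilon}.
\end{align}
We assume $\kappa\ge1$. Divide strategies by $D$, the potential by $2\beta D^2$, the weight $\lambda$ by $2\beta$, and utilities by $2\beta a_1D^2$. This preserves the dynamics and $\kappa$. From now on, therefore,
\begin{align}
D=1,\qquad2\beta=1,\qquad a_1=1,\qquad\epsilon=1/\kappa .
\end{align}
In particular, $\X$ has diameter at most $2\sqrt N$. All our lower bounds use games of the following kind.

\begin{defn}
A \emph{smooth team game} has $\X=[-1,1]^N$, $a_i=1$, $G_i=0$ and $\x(0)=\mathbf0$, with $\J$ concave on $\R^N$ and $\nabla\J$ $1$-Lipschitz.
\end{defn}

In such a game, the optimality condition for a round reads
\begin{align}\label{eq:proj}
\x(k)=\Pi\left(\frac{\x(k-1)+\nabla\J(\x(k'))}{1+2\lambda_k}\right),\qquad
k'\triangleq\begin{cases}k&\text{for IMM},\\k-1&\text{for GA}.\end{cases}
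\end{align}

We now record two lemmas. The first says that an agent pays only for its own term of the regularizer.

\begin{lem}\label{lem:gain}
For $\x\in\X$, we have $g_i(\x)\le\max_\X\Phi^\lambda-\Phi^\lambda(\x)+4\lambda$. If $\w\in\partial\Phi^\lambda(\x)$, then $g_i(\x)\le2|w_i|+4\lambda$.
\end{lem}
\begin{proof}
Let $\uv$ be obtained from $\x$ by a best response of agent $i$. Then $|u_i-x_i|\le2$ and $H(\x)-H(\uv)\le4$. Since $a_i\le1$,
\[
g_i(\x)\le\Phi(\uv)-\Phi(\x)\le\Phi^\lambda(\uv)-\Phi^\lambda(\x)+4\lambda .
\]
Both bounds follow.
\end{proof}

The second collects estimates of a familiar type~\cite{guler,tv,beck}. Define
\[
\dd(k)\triangleq\x(k)-\x(k-1),\qquad\w(k)\triangleq\dd(k)+\nabla S(\x(k))-\nabla S(\x(k-1)).
\]

\begin{lem}\label{lem:basic}
For a constant weight $\lambda\ge0$ and all $k\ge1$, the following hold.
\begin{enumerate}
\item $\w(k)\in\partial\Phi^\lambda(\x(k))$.
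\item $(1+2\lambda)\|\dd(k+1)\|\le\|\w(k)\|\le\|\dd(k)\|$.
\item $\Phi^\lambda(\x(k))-\Phi^\lambda(\x(k-1))\ge\|\w(k)\|^2$.
\item $\|\w(k+1)\|\le2\sqrt N/k$.
\end{enumerate}
\end{lem}
\begin{proof}
Optimality of $\x(k)$ gives
\begin{align}\label{eq:opt}
\w(k)-\nabla S(\x(k))=\dd(k)-\nabla S(\x(k-1))\in\partial(P+\lambda H)(\x(k)),
\end{align}
which proves part 1. The function $P+\lambda H$ is strongly concave with modulus $2\lambda$. Comparing \eqref{eq:opt} at $k$ and at $k+1$, we get
\[
\langle\dd(k+1)-\w(k),\dd(k+1)\rangle\le-2\lambda\|\dd(k+1)\|^2 .
\]
The Cauchy--Schwarz inequality gives the first half of part 2.

Let $\mathbf e=\nabla S(\x(k-1))-\nabla S(\x(k))=\dd(k)-\w(k)$. A $1$-Lipschitz gradient of a convex function is cocoercive~\cite[Theorem 2.1.5]{nes04}, that is, $\langle\mathbf e,\dd(k)\rangle\ge\|\mathbf e\|^2$. This is equivalent to $\langle\w(k),\dd(k)\rangle\ge\|\w(k)\|^2$. The second half of part 2 follows, and so does part 3, by part 1.

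Let $\x^*$ maximize $\Phi^\lambda$. The function $\phi(\cdot|\x(j-1))$ is strongly concave with modulus $1$, and is maximized at $\x(j)$. With \eqref{eq:sandwich}, this gives
\[
\Phi^\lambda(\x^*)-\Phi^\lambda(\x(j))\le\tfrac12\|\x^*-\x(j-1)\|^2-\tfrac12\|\x^*-\x(j)\|^2 .
\]
For $1\le j\le k$, the left side is at least $(k+1-j)\|\w(k+1)\|^2$, by parts 2 and 3. Summing over $j$, we obtain $k(k+1)\|\w(k+1)\|^2\le4N$.
\end{proof}

\section{Convergence of Unregularized Learning}\label{sec:unreg}
\subsection{The Cube Root Upper Bound}
Each strategy is confined to an interval, so its average velocity over a long window is small. The next lemma compares this average with the supergradient at the start of the window. The two can differ only if the whole system slows down.

\begin{lem}\label{lem:window}
Let $\lambda=0$ and $k,\ell\ge1$, and put $\vv=(\x(k+\ell)-\x(k))/\ell$. Then
\begin{align}
\|\w(k)-\vv\|^2\le2\left(\|\w(k)\|^2-\|\w(k+\ell)\|^2\right).
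\end{align}
\end{lem}
\begin{proof}
The vector $\vv$ is the average of $\dd(k+1),\dots,\dd(k+\ell)$. Hence $\|\vv\|\le\|\w(k)\|$, by part 2 of Lemma~\ref{lem:basic}. Parts 1--3 of that lemma give
\[
\langle\w(k),\vv\rangle\ge\frac{\Phi(\x(k+\ell))-\Phi(\x(k))}{\ell}\ge\|\w(k+\ell)\|^2 .
\]
Expanding $\|\w(k)-\vv\|^2$ proves the claim.
\end{proof}

\begin{thm}\label{thm:upper}
Let $\lambda=0$ and $1\le s\le N$. The number of rounds $k\ge1$ in which $s$ or more agents are dissatisfied at $\x(k)$ is at most $21\kappa(N/s)^{1/3}$. In particular, $\x(k)$ is an $\epsilon$-equilibrium for all but at most $21\kappa N^{1/3}$ values of $k\ge1$.
\end{thm}
\begin{proof}
Let $k$ be such a round. Take $\ell=\lceil8\kappa\rceil\le9\kappa$ and $\vv$ as in Lemma~\ref{lem:window}. Every agent has $|v_i|\le2/\ell\le\epsilon/4$. By Lemma~\ref{lem:gain}, every dissatisfied agent has $|w_i(k)|>\epsilon/2$. Hence $\|\w(k)-\vv\|^2\ge s\epsilon^2/16$, and
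\begin{align}\label{eq:drop}
\|\w(k)\|^2-\|\w(k+\ell)\|^2\ge\frac{s}{32\kappa^2}.
\end{align}
The left side of \eqref{eq:drop} is non negative for every $k$. For any $K\ge1$, telescoping and Lemma~\ref{lem:basic} give
\[
\sum_{k>K}\left(\|\w(k)\|^2-\|\w(k+\ell)\|^2\right)\le\ell\,\|\w(K+1)\|^2\le\frac{36\kappa N}{K^2}.
\]
The number of rounds in question is therefore at most $K+1152\kappa^3N/(sK^2)$. Take $K=\lceil13\kappa(N/s)^{1/3}\rceil$. The two terms are then at most $14\kappa(N/s)^{1/3}$ and $7\kappa(N/s)^{1/3}$.
\end{proof}

\subsection{A Game that Attains the Bound}
In the following game, the mean strategy of a crowd sets an angle. Two further agents are rewarded for matching its cosine and its sine.

\begin{thm}\label{thm:lower}
Let $N\ge14$, $\kappa\ge1000$ and $p\ge0$. There is a smooth team game in which, for both IMM and GA with weights $\lambda_k=p/(2k)$, no $\x(k)$ with $k\le\kappa N^{1/3}/450$ is an $\epsilon$-equilibrium. The case $p=0$ is unregularized learning.
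\end{thm}
\begin{proof}
\emph{The game.} Put
\[
n=N-2,\qquad\Theta=(n/12)^{1/3}\ge1,\qquad\eta=20\epsilon\le1/50 .
\]
Identify $\R^2$ with $\mathbb C$, and define $\theta=\frac\Theta n\sum_{i\le n}x_i$ and $z=x_{N-1}+\ii x_N$. Let $\psi(u)=\max_{|q|\le3}\{\langle q,u\rangle-|q|^2/2\}$ be the Huber function on $\R^2$. It equals $|u|^2/2$ for $|u|\le3$, and its gradient is $1$-Lipschitz and bounded by $3$. Define
\begin{align}
\J(\x)=\eta\left(96(1+p)\Theta\,\theta-\tfrac32\theta^2-\psi(z-e^{\ii\theta})\right).
\end{align}
For each $|q|\le3$, the function $\frac32\theta^2+\langle q,z-e^{\ii\theta}\rangle-|q|^2/2$ is convex in $(\theta,z)$. Taking the maximum over $q$ shows that $\J$ is concave.

The Jacobian of $(\theta,z)\mapsto z-e^{\ii\theta}$ has norm $\sqrt2$ and is $1$-Lipschitz. So the gradient of $\J$ in $(\theta,z)$ is Lipschitz with constant $(3+2+3)\eta\le1$. The linear map $\x\mapsto(\theta,z)$ has norm $1$, because $\Theta^2\le n$. Thus we have a smooth team game. On $\X$ we have $|\theta|\le\Theta$ and $|z-e^{\ii\theta}|<3$.

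Let $\theta_k,z_k$ be the values at $\x(k)$. We consider rounds $k\le\Theta/(9\eta)$. Since $\Theta\ge(N/14)^{1/3}$, these include all $k\le\kappa N^{1/3}/450$.

\emph{The angle turns at a nearly constant rate.} By \eqref{eq:proj}, the first $n$ strategies remain equal, with common value $\theta_k/\Theta$. For $i\le n$ and $\x\in\X$, the identity $\Theta^2/n=1/(12\Theta)$ gives
\[
\left|\Theta\,\partial_i\J(\x)-8(1+p)\eta\right|\le\frac{\eta}{12\Theta}(3\Theta+3)\le\frac\eta2 .
\]
Write $\theta_k=8\eta k+e_k$. If the projection does not act on the first $n$ coordinates in round $k$, then
\begin{align}\label{eq:e}
\left(1+\frac pk\right)e_k=e_{k-1}+r_k,\qquad|r_k|\le\frac\eta2 .
\end{align}
We claim that it does not act, and that $|e_k|\le\eta k/(2+2p)$. We have $e_0=0$. If the bound holds at $k-1$, the right side of \eqref{eq:e} has absolute value at most $\eta(k+p)/(2+2p)$. So the angle before projection is within $\eta k/(2+2p)$ of $8\eta k$. It therefore lies in $[0,\Theta]$, and the claim follows by induction. From \eqref{eq:e} we now get $|e_k-e_{k-1}|\le\frac\eta2+\frac pk|e_k|\le\eta$, that is,
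\begin{align}\label{eq:speed}
7\eta\le\theta_k-\theta_{k-1}\le9\eta .
\end{align}

\emph{The last two agents do not catch up.} Let $\gamma_k=e^{\ii\theta_k}$. By \eqref{eq:speed} and the inequality $|e^{\ii t}-1-\ii t|\le t^2/2$, for either value of $k'$,
\begin{align}\label{eq:gamma}
|\gamma_k-\gamma_{k-1}-8\ii\eta\gamma_{k'}|\le\eta+\tfrac{81}2\eta^2\le2\eta .
\end{align}
Put $\zeta_k=z_k+\ii\gamma_k/8$. We show by induction that $|\zeta_k|\le3/8$, and hence $|z_k|\le1/2$. This holds for $k=0$. Suppose that it holds at $k-1$. The gradient of $\J$ in $z$ has norm at most $3\eta$, so the projection in \eqref{eq:proj} does not act on $z$. Thus
\[
z_k-z_{k-1}=\eta(\gamma_{k'}-z_{k'})-\frac pkz_k .
\]
Add $\ii(\gamma_k-\gamma_{k-1})/8$ to both sides. By \eqref{eq:gamma}, this cancels $\eta\gamma_{k'}$ up to an error of at most $\eta/4$. Substituting $z=\zeta-\ii\gamma/8$ on the right, we find
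\[
\zeta_k-\zeta_{k-1}=-\eta\zeta_{k'}-\frac pk\zeta_k+b_k,\qquad
|b_k|\le\frac\eta4+\frac\eta8+\frac p{8k}\le\frac38\left(\eta+\frac pk\right).
\]
For IMM this reads $(1+\eta+p/k)\zeta_k=\zeta_{k-1}+b_k$. For GA it reads $(1+p/k)\zeta_k=(1-\eta)\zeta_{k-1}+b_k$. In both cases $|\zeta_k|\le3/8$.

It follows that $|z_k-\gamma_k|\ge1/2$. So one coordinate of $z_k-\gamma_k$ has square at least $1/8$. The corresponding agent can move to $\cos\theta_k$ or $\sin\theta_k$, and gain at least $\eta/16>\epsilon$.
\end{proof}

Thus the worst case time to reach an $\epsilon$-equilibrium without a regularizer is $\Theta(\kappa N^{1/3})$. Running $s$ independent copies of this game shows that Theorem~\ref{thm:upper} has the right order for every $s\le N/14$.

\subsection{Leaving the Set of Approximate Equilibria}
Theorem~\ref{thm:upper} limits the number of failing rounds, but these need not come first. For the last of them, the Euclidean estimate is sharp.

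\begin{prop}\label{prop:last}
Let $\lambda=0$. Every $\x(k)$ with $k\ge4\kappa\sqrt N+1$ is an $\epsilon$-equilibrium. For $N\ge14$ and $\kappa\ge1000$, there is a smooth team game in which, for each of IMM and GA, some $\x(K)$ with $K\ge\kappa\sqrt N/100$ is not an $\epsilon$-equilibrium.
\end{prop}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:gain} and~\ref{lem:basic}. For the second, let $n=N-1$ and $\eta=10\epsilon\le1/100$. Define
\[
y=\frac1{\sqrt n}\sum_{i\le n}x_i,\qquad z=x_N,\qquad r=y-z-\frac{\sqrt n}2,\qquad\J(\x)=\eta\left(4y-\tfrac12r_+^2\right).
\]
This function is concave, with a $2\eta$-Lipschitz gradient. First run the dynamics without the constraint $\x\in\X$. The first $n$ strategies all equal $y_k/\sqrt n$, and
\[
z_k-z_{k-1}=\eta(r_{k'})_+,\qquad r_k-r_{k-1}=\eta\left(4-2(r_{k'})_+\right).
\]
Let $K$ be the first round with $r_K\ge1/2$. For $k\le K$ we have $r_k\le0.54$, so the increments of $r$ lie in $[2\eta,4\eta]$. Hence $K$ is finite, and $K\ge\sqrt n/(8\eta)\ge\kappa\sqrt N/100$.

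Up to round $K$, the variable $z$ increases only in rounds with $r_k>0$, and by at most half the increase of $r$. Over these rounds $r$ increases by at most $0.58$. Thus $0\le z_k\le0.29$ and $0\le y_k\le\sqrt n/2+1\le\sqrt n$. The iterates therefore stay in $\X$, and coincide with the constrained ones. At $\x(K)$, agent $N$ can raise $z$ by $1/2$ and gain at least $\eta/8>\epsilon$.
\end{proof}

\section{Convergence of Regularized Learning}\label{sec:reg}
By Lemma~\ref{lem:gain}, the weight can be chosen independently of $N$. We take $\lambda=\epsilon/8$, which is $\epsilon/(8a_1D^2)$ in the original units.

For the version with momentum we quote two results~\cite[Theorems 10.34 and 10.42]{beck}. Let $F=f_1+f_2$ have a minimizer $\x^*$, where $f_1$ is convex on $\R^N$ with an $L$-Lipschitz gradient, and $f_2$ is proper, closed and convex. The iterates of FISTA satisfy
\begin{align}\label{eq:fista}
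F(\x^k)-F(\x^*)\le\frac{2L\|\x^0-\x^*\|^2}{(k+1)^2}.
\end{align}
If $f_1$ is strongly convex with modulus $\rho$, the iterates of V-FISTA satisfy
\begin{align}\label{eq:vfista}
F(\x^k)-F(\x^*)\le\left(1-\sqrt{\rho/L}\right)^k\left(F(\x^0)-F(\x^*)+\frac\rho2\|\x^0-\x^*\|^2\right).
\end{align}
In both methods, $\x^{k+1}$ is a proximal gradient step of size $1/L$ from $\x^k+\tau_k(\x^k-\x^{k-1})$. Here $\tau_0=0$, and $\tau_k\in[0,1]$ depends only on $k$ and $\rho/L$.

\begin{thm}\label{thm:reg}
Let $\lambda=\epsilon/8$.
\begin{enumerate}
\item Under MM learning with constant weight $\lambda$, every $\x(k)$ with $k\ge\kappa(10+3\ln N)$ is an $\epsilon$-equilibrium.
\item There are $\tau_k\in[0,1]$, depending only on $k$ and $\kappa$, with $\tau_0=0$, such that under
\[
\x(k+1)=\M_\lambda\big(\x(k)+\tau_k(\x(k)-\x(k-1))\big),
\]
every $\x(k)$ with $k\ge\sqrt\kappa\,(8+3\ln N)$ is an $\epsilon$-equilibrium.
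\end{enumerate}
\end{thm}
\begin{proof}
(Part 1): Let $k_0=\lceil8\kappa\rceil+1\le10\kappa$. By Lemma~\ref{lem:basic}, $\|\w(k_0)\|\le\sqrt N\epsilon/4$. Each further round divides the norm by at least $1+1/(4\kappa)\ge e^{1/(5\kappa)}$. So $\|\w(k)\|\le\epsilon/4$ for $k\ge k_0+3\kappa\ln N$, and Lemma~\ref{lem:gain} applies.

(Part 2): Extend $-P$ by $+\infty$ outside $\X$. Run $\lceil4\sqrt\kappa\rceil$ rounds of FISTA with $f_1=-S$, $f_2=-P-\lambda H$ and $L=1$. By \eqref{eq:fista}, $\Phi^\lambda$ is then within $N\epsilon/2$ of its maximum. Continue from this point with V-FISTA, taking $f_1=-S-\lambda H$, $f_2=-P$, $L=1+2\lambda$ and $\rho=2\lambda$. Since $H$ is quadratic, the step from a point $\y$ is $\M_\lambda(\y)$ in both phases. We have $L/\rho=4\kappa+1\le5\kappa$. By \eqref{eq:vfista}, after $j$ more rounds $\Phi^\lambda$ is within $e^{-j/\sqrt{5\kappa}}N\epsilon$ of its maximum. This is at most $\epsilon/2$ for $j\ge\sqrt{5\kappa}\ln(2N)$, and Lemma~\ref{lem:gain} applies. Finally, $\lceil4\sqrt\kappa\rceil+\sqrt{5\kappa}\ln(2N)\le\sqrt\kappa(8+3\ln N)$.
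\end{proof}

Together with Theorems~\ref{thm:upper} and~\ref{thm:lower}, this answers the question of the introduction. At equal accuracy, the regularizer replaces the factor $N^{1/3}$ by $\log N$.

\section{Optimality of Regularized Learning}\label{sec:limits}
We now show that both parts of Theorem~\ref{thm:reg} have the best possible order. One family of games serves for both.

\subsection{A Relay Game}
Let $N\ge10^4$, $N^{-1/4}\le h\le1/4$ and $0<c\le1/16$. Put
\[
\alpha=1+h,\qquad T=\left\lfloor\frac{\ln N}{36h}\right\rfloor,\qquad n_T=\lceil N^{2/3}\rceil,\qquad n_j=\left\lceil\frac{1+h}{1-h}\,n_{j+1}\right\rceil\quad(1\le j<T).
\]
Then $T\ge1$, and
\begin{align}\label{eq:sizes}
n_j\ge4/h^2,\qquad\alpha n_{j+1}\le(1-h)n_j,\qquad\alpha^2n_{j+1}\le n_j .
\end{align}
Also $n_j/n_{j+1}\le1+8h/3+h^2/4\le e^{3h}$. Hence $\sum_jn_j\le n_Te^{3hT}/(3h)\le N$, and we can choose disjoint groups of agents $I_1,\dots,I_T$ with $|I_j|=n_j$. The remaining agents do not affect any utility.

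Given signs $\sigma_i\in\{-1,1\}$, define $m_0=1$ and $m_j(\x)=\frac1{n_j}\sum_{i\in I_j}\sigma_ix_i$. Let $\chi$ be the non negative convex function with $\chi(0)=0$ and $\chi'(u)=\min\{(u-h/4)_+,h/2\}$. For $0\le t\le T$, define
\begin{align}\label{eq:relay}
\J_t(\x)\triangleq-c\sum_{j=1}^tn_j\,\chi\big(\alpha m_{j-1}(\x)-m_j(\x)\big),\qquad\J\triangleq\J_T .
\end{align}
Each group is asked to exceed the signed mean of its predecessor by the factor $\alpha$. Note that $\J\le\J_t$, and that $\J_t$ involves only the groups $I_1,\dots,I_t$.

\begin{lem}\label{lem:relay}
The function $\J$ defines a smooth team game with the following properties.
\begin{enumerate}
\item $|\partial_i\J|\le ch/2$ everywhere, and $\J_t-\J_{t-1}$ is Lipschitz with constant $ch\sqrt{n_t/2}$.
\item If $t\ge1$ and $|m_j(\x)|\le h/10$ for all $j\ge t$, then $\J=\J_t$ in a neighborhood of $\x$.
\item If $\epsilon\le ch^2/16$, then every $\epsilon$-equilibrium $\x$ has $m_T(\x)>1/2$.
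\end{enumerate}
\end{lem}
\begin{proof}
Concavity is clear. We have $\sum_{j\ge1}n_jm_j(\x)^2\le\|\x\|^2$. By \eqref{eq:sizes}, the linear part of the map $\x\mapsto(\sqrt{n_j}(\alpha m_{j-1}-m_j))_{j=1}^T$ therefore has norm at most $2$. Since $\chi'$ is $1$-Lipschitz, $\nabla\J$ is Lipschitz with constant $4c\le1$.

Write $f_j=\chi'(\alpha m_{j-1}-m_j)\in[0,h/2]$, and set $f_{T+1}=n_{T+1}=0$. For $i\in I_j$,
\begin{align}\label{eq:force}
\sigma_i\partial_i\J=c\left(f_j-\frac{\alpha n_{j+1}}{n_j}f_{j+1}\right)\ge c\big(f_j-(1-h)f_{j+1}\big).
\end{align}
The equality gives the first bound in part 1. The second holds because the gradient of $\alpha m_{t-1}-m_t$ has norm at most $\sqrt{2/n_t}$.

Under the hypothesis of part 2, for $j>t$ we have $\alpha m_{j-1}-m_j\le(1+\alpha)h/10<h/4$. Since $\chi$ vanishes on $(-\infty,h/4]$, part 2 follows.

For part 3, suppose that $\x$ is an $\epsilon$-equilibrium with $m_T\le1/2$. Let $t<T$ be the largest index with $m_t>1/2$. It exists because $m_0=1$. Each group $I_j$ with $j>t$ contains an agent $i$ with $\sigma_ix_i\le1/2$, who is free to add $\sigma_i/2$ to its strategy. By \eqref{eq:sizes}, $\partial_i\J$ is Lipschitz in $x_i$ with constant $2c/n_j$. So \eqref{eq:force} gives
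\[
\frac c2\big(f_j-(1-h)f_{j+1}\big)-\frac{c}{4n_j}\le g_i(\x)\le\frac{ch^2}{16}.
\]
As $n_j\ge4/h^2$, we obtain $f_j\le(1-h)f_{j+1}+h^2/4$ for all $j>t$. Backward induction from $f_{T+1}=0$ gives $f_{t+1}\le h/4$. On the other hand, $\alpha m_t-m_{t+1}>h/2$, so that $f_{t+1}>h/4$. This is a contradiction.
\end{proof}

Thus, an approximate equilibrium requires the last group to move, while no group has a reason to move before its predecessor does.

\subsection{Arbitrary Schedules of Weights}

\begin{thm}\label{thm:schedule}
Let $N\ge10^4$ and $\kappa\ge4096$. There is a smooth team game in which, for IMM and GA with any weights $\lambda_k\ge0$, no $\x(k)$ with $k\le\lfloor\kappa/1280\rfloor\lfloor(\ln N)/9\rfloor$ is an $\epsilon$-equilibrium.
\end{thm}
\begin{proof}
Take the relay game with $h=1/4$, $c=256/\kappa$ and any signs. Then $\epsilon=ch^2/16$ and $T=\lfloor(\ln N)/9\rfloor$. Let $\ell=\lfloor\kappa/1280\rfloor$, so that $\ell ch/2\le h/10$. Let $\mu_j(k)$ be the largest $|x_i(k)|$ over $i\in I_j\cup\dots\cup I_T$. By \eqref{eq:proj},
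\begin{align}\label{eq:growth}
|x_i(k)|\le|x_i(k-1)|+|\partial_i\J(\x(k'))|.
\end{align}
We claim that $\mu_j(k)=0$ for $k\le(j-1)\ell$, and that $\mu_j(k)\le h/10$ for $k\le j\ell$. The first statement holds for $j=1$. For any $j$, it implies the second, by \eqref{eq:growth} and part 1 of Lemma~\ref{lem:relay}. By part 2, the second statement shows that $\partial_i\J(\x(k))=0$ for $k\le j\ell$ and $i\in I_{j+1}\cup\dots\cup I_T$. With \eqref{eq:growth}, this gives the first statement for $j+1$. Hence $|m_T(\x(k))|\le h/10$ for $k\le T\ell$, and part 3 completes the proof.
\end{proof}

\subsection{Arbitrary Coordinators}
A coordinator could also set prices, change the regularizer, or choose other minorizers, as suggested in~\cite{source}. The following model allows for these.

\begin{defn}
A \emph{coordinator} for smooth team games knows $N$ and $\epsilon$, but not $\J$. In each round it submits up to $N$ queries, which may depend on the answers of earlier rounds and on private randomness. There are two kinds of query.
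\begin{enumerate}
\item A gradient query is a point $\y\in[-3,3]^N$. The answer is $\J(\y)$ and $\nabla\J(\y)$.
\item A proximal query is a continuous function $r:\X\to\R$ that is strongly convex with modulus $2\beta=1$. The answer is the maximizer and the maximum of $\J-r$ over $\X$.
\end{enumerate}
After its last round, it outputs a point of $\X$.
\end{defn}

The function $r$ may be the sum of a linear price, the negative of a concave regularizer, and the Bregman distance of a kernel with modulus $1$. The scheme in part 2 of Theorem~\ref{thm:reg} is a coordinator. It uses one proximal query per round if $S=0$, and one gradient query per round if $S=\Phi$.

\begin{thm}\label{thm:all}
Let $4096\le\kappa\le\sqrt N$. For every coordinator that uses fewer than $\lfloor\sqrt\kappa\,(\ln N)/576\rfloor$ rounds, there is a smooth team game in which its output is an $\epsilon$-equilibrium with probability at most $2N^3\exp(-N^{1/6}/30)$.
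\end{thm}
\begin{proof}
Take the relay game with $c=1/16$, $h=16/\sqrt\kappa$, and independent uniform signs. Then $16N^{-1/4}\le h\le1/4$ and $\epsilon=ch^2/16$, and the coordinator uses at most $T-1$ rounds. It is enough to bound the probability of success over the signs, for each value of the private randomness. We therefore treat the coordinator as deterministic.

Consider an auxiliary run, in which the queries of round $t$ are answered using $\J_t$ in place of $\J$. In this run, the queries of round $t$ depend only on the signs in $I_1,\dots,I_{t-1}$. The output does not depend on the signs in $I_T$. If $\y\in[-3,3]^N$ is independent of the signs in $I_j$, Hoeffding's inequality gives
\begin{align}\label{eq:hoeff}
\mathbb P\left(|m_j(\y)|>\frac h{20}\right)\le2\exp\left(-\frac{n_jh^2}{7200}\right)\le2\exp\left(-\frac{N^{1/6}}{30}\right).
\end{align}
For a proximal query $r$ of round $t$, let $\uv$ and $\vv$ maximize $\J_{t-1}-r$ and $\J_t-r$ over $\X$, respectively. Then $\uv$ is independent of the signs in $I_t$, and $\vv$ is independent of the signs in $I_j$ for $j>t$. Let $E$ be the event that, in the auxiliary run, each of the following has absolute value at most $h/20$:
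\begin{itemize}
\item $m_j(\y)$, for every gradient query $\y$ of round $t$ and every $j\ge t$;
\item $m_t(\uv)$ and $m_j(\vv)$, for every proximal query of round $t$ and every $j>t$;
\item $m_T$ at the output.
\end{itemize}
There are at most $N^3$ conditions. By \eqref{eq:hoeff}, $E$ fails with probability at most $2N^3\exp(-N^{1/6}/30)$.

We show that on $E$, every answer of the auxiliary run is also the correct answer for $\J$. For gradient queries, this is part 2 of Lemma~\ref{lem:relay}. For a proximal query, strong concavity gives
\[
(\J_{t-1}-r)(\uv)-(\J_{t-1}-r)(\vv)\ge\tfrac12\|\uv-\vv\|^2,\qquad(\J_t-r)(\vv)-(\J_t-r)(\uv)\ge\tfrac12\|\uv-\vv\|^2 .
\]
Adding these and using part 1 of Lemma~\ref{lem:relay}, we get $\|\uv-\vv\|\le ch\sqrt{n_t/2}$. Therefore
\[
|m_t(\vv)-m_t(\uv)|\le\frac{\|\uv-\vv\|}{\sqrt{n_t}}\le\frac h{20}.
\]
So $|m_j(\vv)|\le h/10$ for all $j\ge t$, and hence $\J(\vv)=\J_t(\vv)$. Since $\J\le\J_t$, the point $\vv$ is also the unique maximizer of $\J-r$, with the same maximum.

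By induction on the rounds, the true run coincides with the auxiliary run on $E$. Its output then has $m_T\le h/20$. By part 3 of Lemma~\ref{lem:relay}, it is not an $\epsilon$-equilibrium.
\end{proof}

The probability in Theorem~\ref{thm:all} tends to zero with $N$. Hence, for large $N$ and $4096\le\kappa\le\sqrt N$, the optimal number of rounds is $\Theta(\sqrt\kappa\log N)$. The logarithm that regularization incurs is thus necessary for equilibria, although it can be removed when the aim is a small Euclidean gradient~\cite{kf,lpr}.

\section{Conclusions and Future Work}\label{sec:concl}
We compared regularized and unregularized learning in concave coordination games at equal accuracy. Unregularized MM and gradient play first reach an $\epsilon$-equilibrium after $\Theta(\kappa N^{1/3})$ rounds in the worst case, and can be outside the set of such points as late as round $\Theta(\kappa\sqrt N)$. A constant quadratic regularizer reduces both times to $\Theta(\kappa\log N)$, whereas a weight that decays as $1/k$ leaves the cube root lower bound in place. With momentum, the regularized scheme is optimal up to a constant factor among all coordinators, for $\kappa\le\sqrt N$.

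Several questions remain. We have not determined the optimal number of rounds for $\kappa>\sqrt N$. The dependence on $N$ of iterative best response, and of momentum without a regularizer, is not settled by these results. It would also be useful to identify the collective utilities for which unregularized learning is already fast, since the game of Theorem~\ref{thm:lower} relies on best responses that oscillate with the aggregate.

\end{document}
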